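# Learning Geometric Patterns under Integrated Metrics: Completeness on the Line and Hardness on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Scott gave a noise-tolerant algorithm to learn one-dimensional patterns under the Hausdorff metric. They proposed replacing points by probability densities and thresholding the integrated difference. Our first contribution shows that, for superpositions of $k$ uniform densities with parameters written in binary, this problem is polynomially equivalent to learning a single $\ell_1$ ball, a weighted vote of decision stumps, or a sparse halfspace in an infinite attribute space. It also simulates every depth-two threshold circuit. Hence a feature space that makes the class linear needs dimension $2^{\Omega(k^{1/4})}$, and an efficient statistical query algorithm would prove an exponential circuit lower bound. We do not decide whether such an algorithm exists.

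Our second contribution concerns the earth mover's metric when positive and negative examples are separated by a relative gap $\rho$. The statistical query complexity is polynomial in $1/\rho$ on the line, but we prove that it is $2^{\tilde\Theta(1/\sqrt\rho)}$ on the circle. Under a standard lattice assumption, no algorithm learns these circular patterns in polynomial time, even without noise.

**Keywords:** PAC learning, statistical query model, geometric patterns, earth mover's distance, threshold circuits

## 1. Introduction

We study the PAC learning of concepts of the form "all patterns within distance $\gamma$ of an unknown target pattern". When patterns are finite sets on the line and distance is the Hausdorff metric, Goldman and Scott (1999) solved this problem in polynomial time under random classification noise. Their paper ends by asking about other metrics. It suggests that a pattern be a superposition of densities, and that the distance be the integral of the difference between two superpositions. We take this to mean the $L_1$ distance. We also study the earth mover's distance, which on the line integrates the difference between cumulative distributions.

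The sample size is not the obstacle. VC dimension bounds are known for many kinds of metric ball (Driemel et al., 2021; Bhusal et al., 2026). The question is computational. A Hausdorff ball is a conjunction of local tests, so it can be learned by covering. An integrated distance adds up local contributions, and covering no longer applies.

One might hope that convexity helps, since an $\ell_1$ distance is a sum of absolute values with positive coefficients. Our first result shows that it does not. We write $-|x-y|$, for $b$-bit integers, as a constant plus $4b$ terms of the form $|A(x)-B(y)|$. Consequently one $\ell_1$ ball can carry out any weighted vote of comparisons exactly. This makes the proposed class equivalent to several more general-looking classes, and complete for depth-two threshold circuits with unrestricted weights (Theorem 5). An efficient statistical query algorithm for it would show that such circuits need exponential size to compute inner product modulo 2. As far as we know, no superpolynomial bound has been proved for these circuits for any function in P. This is an equivalence and a barrier, not a proof that the class is hard to learn.

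On the circle we do obtain hardness. There the earth mover's distance differs from an $\ell_1$ distance only by the subtraction of a median. We show that this one median can evaluate an arbitrary Boolean function of an inner product. This gives a statistical query lower bound that is tight up to a logarithmic factor in the exponent, and hardness for all algorithms under a lattice assumption (Theorem 6). Both lower bounds extend to patterns in the plane.

Finally we return to the Hausdorff metric and minimize it over rotations. If negative examples are at distance more than $3\gamma$ from the target, one stored positive example is a perfect hypothesis. If they are only at distance at least $3\gamma$, learning is as hard as learning DNF formulas (Theorem 7).

Section 2 explains how these variants arise in landmark matching. Section 3 reviews background, and Section 4 defines the classes. Section 5 describes a kernel algorithm assembled from known ideas. Section 6 treats the line and Section 7 the circle. Section 8 lists what remains open.

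## 2. The landmark matching problem

In the application that motivated Goldman and Scott, a robot records light intensities along a 360° horizon and marks a point at each sharp change. From such patterns it must learn to tell whether it is near a given landmark.

Three features of this task go beyond Hausdorff balls on a line. First, one spurious point can change a Hausdorff distance drastically, while an integrated metric charges each point according to its mass. Second, the horizon is a circle. Third, the robot may not know its heading, so an image and its rotations should be treated alike. The three main theorems address these features in turn.

## 3. Background

### 3.1. The PAC learning model

Examples are drawn from an unknown distribution $\mathcal D$ and labeled $\pm1$ by a target concept. With probability $1-\delta$, the learner must output a polynomially evaluatable hypothesis of error at most $\epsilon$. The hypothesis need not belong to the concept class. The learner is *efficient* if it runs in time polynomial in $1/\epsilon$, $1/\delta$ and the size parameters, which include the bit length of all numbers.[1]

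Following Pitt and Warmuth (1990), a class $\mathcal C$ *reduces* to a class $\mathcal C'$ if, given size bounds for $\mathcal C$, there is a polynomial-time map $A$ on instances with the following property. Each $C\in\mathcal C$ has a counterpart $C'\in\mathcal C'$ of polynomial size such that $C(X)=C'(A(X))$ for all $X$. Since labels are untouched, a reduction preserves efficient learnability without noise, with classification noise, and from statistical queries.

We write $[E]$ for the 0/1 indicator of a condition $E$, and $u_+$ for $\max(u,0)$.

### 3.2. The statistical query model

A *statistical query* (SQ) is a function $\chi(X,\ell)\in[-1,1]$ of a labeled example. The oracle returns its expectation to within a tolerance $\tau$.[2] Like Goldman and Scott, we also allow the learner to draw unlabeled examples. An efficient SQ algorithm has polynomial running time, polynomially evaluatable queries and inverse-polynomial tolerance.

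**Theorem 1 (Kearns, 1998).** *An efficient SQ algorithm can be simulated under random classification noise of rate $\eta\le\eta_b<1/2$, in time that is also polynomial in $1/(1-2\eta_b)$.*

**Theorem 2 (Kearns, 1998; Blum et al., 1994).** *Suppose an algorithm with unlabeled examples and $q$ queries of tolerance $\tau$ learns every parity function on uniform $\{0,1\}^m$ to error $1/4$ with probability $1/2$. Then $q/\tau^2\ge2^{m-1}-4$.*

The Appendix recalls the proof of this form of the bound.

### 3.3. Threshold circuits

A threshold gate computes $[\sum_iw_iu_i\ge w_0]$ for Boolean inputs $u_i$. With $s$ inputs, its weights may be taken to be integers of $O(s\log s)$ bits (Muroga, 1971). A *depth-two threshold circuit* is a threshold gate applied to threshold gates. An input wired directly to the top counts as a gate. The inner product function is $\mathrm{IP}_m(x,y)=\sum_{i\le m}x_iy_i\bmod2$.

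Kane and Williams (2016) proved a bound of about $m^{3/2}$ gates for an explicit function of $m$ bits. Chen and Williams (2019) showed that slightly faster algorithms for certain geometric pair-finding problems would yield new lower bounds for these circuits. Our barrier is of a similar kind, but concerns learning.

The *sign rank* of a Boolean function $f(x,y)$ is the least rank of a real matrix that is positive where $f=1$ and negative elsewhere.

**Theorem 3 (Chattopadhyay & Mande, 2018).** *There is a function of $x,y\in\{0,1\}^m$ with sign rank $2^{\Omega(m^{1/4})}$ that is a decision list whose tests are equalities between $x$ and $y$ on disjoint blocks of coordinates.*

### 3.4. A lattice cryptosystem

By the *lattice assumption* we mean that no polynomial-time quantum algorithm approximates the length of the shortest vector of every $\nu$-dimensional lattice within a factor $\tilde O(\nu^{3/2})$.

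**Theorem 4 (Regev, 2009).** *Under the lattice assumption there is a semantically secure public-key scheme for encrypting bits, with negligible decryption error, of the following form. The secret key is $s\in\mathbb Z_Q^\nu$, where $Q=O(\nu^2)$. A ciphertext is a pair $(a,c)\in\mathbb Z_Q^\nu\times\mathbb Z_Q$. Decryption is a fixed function of $c-\langle a,s\rangle\bmod Q$.*

## 4. The classes of geometric patterns

A *ball* with center $P$ and radius $\gamma$ labels $X$ positive exactly when the distance from $P$ to $X$ is at most $\gamma$.

**Definition 1.** A *superposition* is a convex combination of uniform densities on intervals. The endpoints are nonnegative $b$-bit integers and the coefficients are $b$-bit rationals. The class $\mathcal C_{\rm dens}$ consists of the balls for the distance $\int|p-q|$, where the center $p$ has at most $k$ components and the instance $q$ has at most $n$.

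**Definition 2.** For multisets $P$ and $X$ of $k$ points each, the *earth mover's distance* $\mathrm{EMD}(P,X)$ is the least total length of a perfect matching between them. Its balls form the class $\mathcal C_{\rm line}$ when the points are $b$-bit integers. They form the class $\mathcal C_{\rm circ}$ when the points lie on the cycle $\mathbb Z_N$ with arc length.

Let $F_X(t)$ be the number of points of $X$ at positions at most $t$. On the line the sorted matching is optimal, and its cost is $\sum_t|F_X(t)-F_P(t)|$. On the circle one may add a constant circulation to the flow, which gives (Werman et al., 1986)

$$\mathrm{EMD}(P,X)=\min_{c\in\mathbb R}\sum_{t=0}^{N-1}|F_X(t)-F_P(t)-c|.\tag{1}$$

We compare these classes with three others.

**Definition 3.** All numbers below are integers of at most $b$ bits. Only weights, $w_0$ and radii may be negative.

- $\mathcal C_{\rm ball}$ consists of the $\ell_1$ balls in dimension $d$.
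- $\mathcal C_{\rm vote}$ consists of the concepts $\sum_{j\le s}w_j[x_{i_j}\ge\theta_j]\ge w_0$ on vectors $x$ of dimension $d$.
- In $\mathcal C_{\rm sparse}$ an instance is a set $X$ of at most $n$ attribute names, and a concept has the form $\sum_{j\le k}w_j[a_j\in X]\ge w_0$. These are halfspaces in the infinite attribute model of Blum (1992).

Some results assume that no example lies just outside the target ball.

**Definition 4.** For $0<\rho\le1$, the distribution has *gap* $\rho$ if every negative example in its support is at distance at least $(1+\rho)\gamma$ from the target. When a gap is assumed, the learner is given $\rho$ and $\gamma>0$.

## 5. A kernel algorithm

The following procedure uses unlabeled examples as kernel centers, as in Balcan, Blum, and Vempala (2006), together with a clipped gradient step, as in Feldman (2012).

**Lemma 1.** *Let $K(X,X')=\langle\phi(X),\phi(X')\rangle$ be a polynomially evaluatable kernel with $\|\phi(X)\|=1$. Suppose some $w$ with $\|w\|\le W$ satisfies $\ell\langle w,\phi(X)\rangle\ge1$ for every labeled example $(X,\ell)$ in the support. Then the target can be learned by an SQ algorithm whose running time and inverse tolerance are polynomial in $W$, $1/\epsilon$, $\log(1/\delta)$ and the instance size.*

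**Proof:** Put $\beta=\epsilon^2/(4W^2)$. We maintain a function $h$ with values in $[-1,1]$, initially zero, and write $R=\ell-h(X)$.

In each round, draw $O(\beta^{-1}\log\frac1{\beta\delta})$ fresh unlabeled examples $X'$. For each, estimate $\mathbf E[R\cdot K(X',X)]$ within $\beta/4$. If some estimate has magnitude at least $3\beta/4$, add $\pm\frac\beta2K(X',\cdot)$ to $h$, using the sign of the estimate, and clip to $[-1,1]$. Otherwise output the sign of $h$.

When we update, the true expectation has magnitude at least $\beta/2$, so $\mathbf E[R^2]$ falls by at least $\beta^2/4$. Thus there are at most $4/\beta^2$ updates.

Suppose the sign of $h$ has error above $\epsilon$, so that $\mathbf E|R|\ge\epsilon$. Let $u=\mathbf E[R\,\phi(X)]$. Since $R\ell\ge0$, we have $\langle w,u\rangle\ge\epsilon$. Therefore

$$4\beta\le\|u\|^2\le2\,\mathbf E|\langle u,\phi(X')\rangle|.$$

The quantity $\langle u,\phi(X')\rangle$ is the one we estimate, and its magnitude is at most 2. So its magnitude is at least $\beta$ with probability at least $\beta/2$. A union bound over the rounds shows that we stop with error above $\epsilon$ with probability at most $\delta$. □

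The $L_1$ distance is a squared Hilbert space distance. Hence

$$\kappa(f,f')=\exp(-\|f-f'\|_1/\gamma)$$

and its powers are positive semidefinite (Schoenberg, 1938). Put $K_D=\frac1{D+1}\sum_{j=0}^D\kappa^j$. The feature map of $K_D$ is a scaled direct sum of those of the $\kappa^j$. So for any fixed $f$,

$$\sum_{j=0}^Da_j\,\kappa(f,\cdot)^j\ \text{ has a weight vector of norm at most }\ \sqrt{D+1}\,\sum_j|a_j|.\tag{2}$$

**Corollary 1.** *With gap $\rho$, the classes $\mathcal C_{\rm dens}$ and $\mathcal C_{\rm line}$ have efficient SQ algorithms whose cost is also polynomial in $1/\rho$.*

**Proof:** Both distances are $L_1$ distances. The value of $\kappa$ between the target and an example is at least $e^{-1}$ for positives and at most $e^{-1-\rho}$ for negatives. Apply Lemma 1 with $K_1$ and $W=O(1/\rho)$. □

For $b$-bit patterns the gap may be exponentially small in $b$. The corollary therefore does not solve the thresholded problem.

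## 6. Our new embedding for patterns on the line

### 6.1. Details of the embedding

Say that $G(x,y)$ is an *absolute sum with $d$ terms* if

$$G(x,y)=\sum_{i=1}^d|A_i(x)-B_i(y)|-C$$

for integer-valued maps $A_i,B_i$ and a constant $C$. Absolute sums can be added, and can be multiplied by nonnegative integers. The difficulty is to negate them.

To negate $|x-y|$, we add to it three terms obtained by altering the last bits of $x$ and $y$. The total no longer depends on those bits. It is a combination of the distance and the equality test for the shorter numbers $\lfloor x/2\rfloor$ and $\lfloor y/2\rfloor$. The same four terms also reduce the equality test to these two functions of the shorter numbers. So the recursion never needs more than two functions, and each bit costs only four terms.

It matters that $A$ and $B$ are different maps. Applied to equality of $b$-bit numbers, the construction gives $2^b$ pairs of points in dimension $O(b)$ such that $\|A(x)-B(y)\|_1$ has one value for $x=y$ and another for all $x\ne y$. With a single map this would be an equilateral set, which in $\ell_1^d$ has only $O(d\log d)$ points (Alon & Pudlák, 2003).

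### 6.2. Proof of correctness

Our main result for the line is the following.

**Theorem 5.**

*(a) Each of the classes $\mathcal C_{\rm dens}$, $\mathcal C_{\rm line}$, $\mathcal C_{\rm ball}$, $\mathcal C_{\rm vote}$ and $\mathcal C_{\rm sparse}$ reduces to each of the others.*

*(b) Let $f(x,y)$, for $x,y\in\{0,1\}^m$, have a depth-two threshold circuit with $s$ gates. Then there are a radius $\gamma$ and maps $A,B$ into $\mathbb Z^d$, with $d=O(sm\log m)$, such that*

$$f(x,y)=1\iff\|A(x)-B(y)\|_1\le\gamma.$$

*The maps have Boolean circuits of size polynomial in $s$ and $m$. Conversely, the predicate $\|x-y\|_1\le\gamma$, on vectors of $d$ coordinates of $b$ bits, has a depth-two threshold circuit with $O(db)$ gates.*

We use three lemmas. Lemma 2 negates one absolute value, and Lemma 3 deduces that any vote of comparisons is a distance. Lemma 4 goes in the opposite direction, from superpositions to sparse halfspaces.

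**Lemma 2.** *For $x,y\in\{0,\dots,2^b-1\}$, the function $-|x-y|$ is an absolute sum with $4b$ terms. All its numbers have $O(b)$ bits and are computable in time polynomial in $b$.*

**Proof:** Let $z_l=\lfloor x/2^l\rfloor-\lfloor y/2^l\rfloor$ and $E_l=[z_l=0]$. Fix $l<b$, and let $x_l,y_l$ be the bits of $x,y$ in position $l$. Put

$$z=z_{l+1},\qquad e=x_l-y_l,\qquad e'=x_l+y_l-1.$$

Then $z_l=2z+e$. One of $e,e'$ is zero and the other is $\pm1$. Define

$$T_1=|2z+e|,\quad T_2=|2z-e|,\quad T_3=|2z+e'|,\quad T_4=|2z-e'|.$$

Each has the form $|A(x)-B(y)|$.

For an integer $z$ and $u\in\{-1,0,1\}$ we have $|2z+u|+|2z-u|=4|z|+2|u|[z=0]$. Also $T_1=|z_l|$ and $E_l=(1-|e|)E_{l+1}$. Hence

$$-|z_l|=T_2+T_3+T_4-8|z_{l+1}|-2E_{l+1},$$

$$-2E_l=T_1+T_2-4|z_{l+1}|-2E_{l+1}.$$

Set $\lambda_0=1$ and $\mu_0=0$, and let $\lambda_{l+1}=8\lambda_l+4\mu_l$ and $\mu_{l+1}=\lambda_l+\mu_l$. Write $V_l=-\lambda_l|z_l|-2\mu_lE_l$. The two identities give

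$$V_l=\mu_lT_1+(\lambda_l+\mu_l)T_2+\lambda_lT_3+\lambda_lT_4+V_{l+1}.$$

Now $V_0=-|x-y|$, and $V_b=-2\mu_b$ is constant because $z_b=0$. Summing over $l$ gives $4b$ terms. Their coefficients are nonnegative integers, and are at most $9^b$ since $\lambda_{l+1}+\mu_{l+1}\le9(\lambda_l+\mu_l)$. Move each coefficient inside its absolute value. □

**Lemma 3.** *Let $G(x,y)=\sum_{j\le s}w_j[\alpha_j(x)\ge\beta_j(y)]$, where the $w_j$ are fixed integers and the $\alpha_j,\beta_j$ take values in $\{0,\dots,2^b-1\}$. Then*

$$2G(x,y)=C-\|A(x)-B(y)\|_1$$

*for a constant $C$ and nonnegative integer vectors of dimension at most $s(4b+5)$. Their coordinates have $O(b+\log\max_j|w_j|)$ bits. Given the weights, $A(x)$ is computable in polynomial time from the $\alpha_j(x)$, and $B(y)$ from the $\beta_j(y)$.*

**Proof:** For integers $\alpha,\beta$,

$$-2w[\alpha\ge\beta]=-w-w\,|\alpha+1-\beta|+w\,|\alpha-\beta|.$$

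One of the two absolute values has coefficient $|w|$ and is a single term. The other has coefficient $-|w|$, and Lemma 2 with $b+1$ bits replaces it by $4b+4$ terms. Sum over $j$. Adding a common constant to $A_i$ and $B_i$ makes both nonnegative. □

**Lemma 4.** *$\mathcal C_{\rm dens}$ reduces to $\mathcal C_{\rm sparse}$.*

The proof uses the standard decomposition of a comparison into equalities of prefixes (see Hansen & Podolskii, 2010), and is given in the Appendix.

**Proof [Theorem 5]:** For (a) we close a cycle of reductions through Lemma 4. Let $U=2^b$.

*From $\mathcal C_{\rm sparse}$ to $\mathcal C_{\rm vote}$.* List the attributes of $X$ as a vector $(x_1,\dots,x_n)$, padded with the unused name $U$. Then

$$[a\in X]=\sum_i\big([x_i\ge a]-[x_i\ge a+1]\big).$$

*From $\mathcal C_{\rm vote}$ to $\mathcal C_{\rm ball}$.* Lemma 3 needs weights that do not depend on the target. For each coordinate $i\le d$, index $j\le s$, bit position $l<b$ and sign $\sigma$, create a comparison $[x_i\ge\beta]$ of weight $\sigma2^l$. The target sets $\beta=\theta_j$ if $i=i_j$, the sign of $w_j$ is $\sigma$, and bit $l$ of $|w_j|$ is 1. Otherwise it sets $\beta=U$, which turns the comparison off.

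The resulting sum $G$ equals the vote. By Lemma 3, $G\ge w_0$ exactly when $A(x)$ lies in a certain ball of radius $C-2w_0$. The map $A$ depends only on the size bounds.

*From $\mathcal C_{\rm ball}$ to $\mathcal C_{\rm dens}$.* Fix $2d$ disjoint unit intervals. Map $x$ to the superposition that gives them the masses $x_i/(dU)$ and $(U-x_i)/(dU)$, for $i\le d$. The images of $x$ and $y$ are at distance $2\|x-y\|_1/(dU)$.

*Between $\mathcal C_{\rm ball}$ and $\mathcal C_{\rm line}$.* Map $x$ to the pattern $\{x_i+2iU:i\le d\}$, and map a pattern to its sorted vector. Both maps preserve distances, because the sorted matching is optimal.

For (b), choose integer weights as in Section 3.3. Each bottom gate is a comparison $[\alpha(x)\ge\beta(y)]$ of integers with $O(m\log m)$ bits, which we may shift to be nonnegative. Lemma 3 now gives $A$, $B$ and $\gamma$.

For the converse, expand in the bits $x_{il},y_{il}$ of the coordinates:

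$$|x_i-y_i|=\sum_{l<b}2^l(x_{il}-y_{il})\big(2[x_i\ge y_i]-1\big).$$

A comparison is a threshold gate, and so is its conjunction with an input bit. Thus the distance is a linear combination of $O(db)$ threshold gates. □

### 6.3. Consequences for learning

**Corollary 2.**

*(a) Consider $\mathcal C_{\rm dens}$ with $n=k$ and a suitable $b=O(k)$. Any feature map under which all its concepts are halfspaces has dimension $2^{\Omega(k^{1/4})}$. The same holds for $\ell_1$ balls in dimension $k$.*

*(b) If any of the five classes in Theorem 5 has an efficient SQ algorithm, even one using unlabeled examples, then depth-two threshold circuits for $\mathrm{IP}_m$ need $2^{\Omega(m)}$ gates.*

*(c) If any of the five classes has an efficient PAC algorithm, then no function family $f(x,y)$ with key $y$ that is pseudorandom against polynomial-size circuits has polynomial-size depth-two threshold circuits.*

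**Proof:** (a) The decision list of Theorem 3 is a threshold of its equality tests, with weights $\pm2^j$. Each equality is a difference of two comparisons. The blocks have total length at most $m$, so applying Lemma 3 block by block gives dimension $O(m)$ and coordinates of $O(m)$ bits. A feature map of dimension $r$ for these balls would give the list sign rank at most $r+1$. The reduction to $\mathcal C_{\rm dens}$ uses two components per coordinate.

(b) Suppose $\mathrm{IP}_m$ has a circuit with $s$ gates. By Theorem 5(b), under a single instance map $A$ every parity $\mathrm{IP}_m(\cdot,y)$ becomes a ball of size polynomial in $s$ and $m$. By Theorem 5(a), the assumed algorithm then learns parities with $q/\tau^2\le(sm)^{O(1)}$. Theorem 2 gives $s=2^{\Omega(m)}$.

(c) If $f$ had such circuits, then $A$ would have polynomial-size circuits. Composing $A$ with the learner would predict $f(\cdot,y)$ on a fresh random input with constant advantage. This contradicts pseudorandomness. □

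## 7. Patterns on the circle

On a line of $N$ pixels, earth mover's distances are integers that are at most $kN$. A gap of $1/(kN)$ is then automatic for integer radii, and Corollary 1 gives a noise-tolerant algorithm polynomial in $k$ and $N$. Joining the ends of the line changes this.

### 7.1. The earth mover's metric

**Theorem 6.**

*(a) With gap $\rho$, the class $\mathcal C_{\rm circ}$ has an SQ algorithm whose running time and inverse tolerance are*

$$2^{O(\rho^{-1/2}\log(2/\rho))}\cdot\mathrm{poly}(k,\log N,1/\epsilon,\log(1/\delta)).$$

*(b) For all sufficiently small $\rho$, every SQ algorithm that learns $\mathcal C_{\rm circ}$ with gap $\rho$ to error $1/4$ with probability $1/2$ has $q/\tau^2\ge2^{\Omega(\rho^{-1/2})}$. This holds with unlimited unlabeled examples, and already for $N=O(1/\rho)$ and $k=O(\rho^{-3/2})$.*

*(c) Under the lattice assumption, no algorithm PAC learns $\mathcal C_{\rm circ}$ with gap $\rho$ in time polynomial in $k$, $N$ and $1/\rho$, even from noise-free examples.*

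The lower bounds come from Lemma 5 and the upper bound from Lemma 6. The idea of Lemma 5 is to let an inner product $S$ decide where the median in (1) falls along a fixed ladder of values. The minimum is then a concave function of $S$, which we choose by spacing the rungs. We choose $g(S)-S^2$ and cancel the square elsewhere on the circle. Quadratic conditions on an inner product also underlie the hardness results for intersections of halfspaces of Klivans and Sherstov (2009) and Tiegel (2024).

**Lemma 5.** *Let $g:\{0,\dots,m\}\to\{0,1\}$, $N=84m^2$ and $k=1512m^3$. There are polynomial-time maps $x\mapsto X_x$ and $y\mapsto P_y$ from $\{0,1\}^m$ to $k$-point patterns on $\mathbb Z_N$, and a number $0<\gamma\le756m^3$, such that*

$$\mathrm{EMD}(P_y,X_x)=\gamma+12m\,g(\langle x,y\rangle).$$

*In particular these examples have gap $1/(63m^2)$.*

**Proof:** Let $S=\langle x,y\rangle$. Replace $x$ by $(x,\mathbf 1-x,\mathbf 0)$ and $y$ by $(y,\mathbf 0,\mathbf 1-y)$. Both vectors now have length $3m$ and exactly $m$ ones, and $S$ is unchanged.

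Put $H=3m$. For bits $u,v$ define $\zeta(u,v)=H(2u+2v-3)$. Its sign is $2uv-1$, and

$$|\zeta(u,v)|=H(3-2u-2v+2uv)\ge H.$$

The rungs of the ladder are

$$h_s=2s-1+g(s-1)-g(s),\qquad1\le s\le m.$$

They lie in $[0,2m]$. They are nondecreasing, since $h_{s+1}-h_s=2+2g(s)-g(s-1)-g(s+1)\ge0$. Their partial sums are $\sum_{s\le S}h_s=S^2+g(0)-g(S)$.

Form a list $z_0,\dots,z_{N-1}$ from the four groups below, repeating each group the stated number of times. The last column gives the sum of $|z-c|$ over one copy of the group, for $|c|\le H$. It uses $|z-c|=|z|-c\,\mathrm{sign}(z)$ when $|z|\ge H$, and $|h-c|+c=h+2(c-h)_+$.

| Entries | Repeats | Sum over one copy |
|---|---|---|
| $\zeta(x_i,y_i)$ for $i\le3m$, and $3m$ entries $H$ | $2H$ | $8mH+2HS-2cS$ |
| $h_1,\dots,h_m$, and $m$ entries $-H$ | $2H$ | $mH+\sum_sh_s+2\sum_s(c-h_s)_+$ |
| $\pm\zeta(x_ix_j,y_iy_j)$ for $i,j\le3m$ | $1$ | $46m^2H+4HS^2$ |
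| $\pm\zeta(x_i,1-y_i)$ for $i\le3m$ | $H$ | $10mH-4HS$ |

The length of the list is $36m^2+12m^2+18m^2+18m^2=N$. When the rows are added with their repeats, the terms $\pm4H^2S$ cancel. So for $|c|\le H$,

$$\sum_t|z_t-c|=C+4H\Big(S^2-cS+\sum_s(c-h_s)_+\Big),$$

where $C$ does not depend on $x$, $y$ or $c$. Now

$$\sum_s(c-h_s)_+-cS\ \ge\ \sum_{s\le S}(c-h_s)-cS\ =\ g(S)-g(0)-S^2.$$

Equality holds at $c=h_{\max(S,1)}$. This point is interior to $[-H,H]$, and $\sum_t|z_t-c|$ is convex in $c$, so it is a minimizer over all real $c$. With $\gamma=C-4Hg(0)$ we get

$$\min_c\sum_t|z_t-c|=\gamma+4Hg(S).\tag{3}$$

Taking $c=0$ shows that $\gamma\le3HN=756m^3$. The values $H$ and $-H$ each occur at least $2H$ times, so $\gamma\ge4H^2-4H>0$.

It remains to build the patterns. Every entry has the form $z_t=a_t(x)-b_t(y)$, with integers $|a_t|,|b_t|\le3H$. Give $X_x$ exactly $6H+a_t-a_{t-1}$ points at position $t$, with indices taken modulo $N$. Define $P_y$ in the same way from the $b_t$. These multiplicities are nonnegative and sum to $6HN=k$. Moreover

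$$F_{X_x}(t)-F_{P_y}(t)=z_t-z_{N-1}.$$

The term $z_{N-1}$ is absorbed by $c$, so (1) and (3) prove the lemma. □

For the upper bound we cover a circular ball by $O(1/\rho)$ ordinary $L_1$ balls. We then use Chebyshev polynomials, as Klivans and Servedio (2008) did for intersections of halfspaces.

**Lemma 6.** *With gap $\rho$, the class $\mathcal C_{\rm circ}$ satisfies the hypothesis of Lemma 1 with $W=2^{O(\rho^{-1/2}\log(2/\rho))}$.*

**Proof:** Let $f_X$ be $F_X$ minus its mean over $\mathbb Z_N$. By (1), $\mathrm{EMD}(P,X)=\min_c\|f_X-f_P-c\|_1$. Since $f_X-f_P$ has mean zero, the norm on the right is at least $N|c|$. For a positive example the best $c$ therefore satisfies $|c|\le\gamma/N$.

Take the $J=2\lceil1/\rho\rceil+1$ centers $f_i=f_P+i\rho\gamma/N$, for $|i|\le\lceil1/\rho\rceil$. A positive example is within $(1+\rho/2)\gamma$ of some center. A negative example is at least $(1+\rho)\gamma$ from all of them. Put

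$$u_i=e^{1+\rho}\kappa(f_i,f_X).$$

For a negative example every $u_i$ lies in $[0,1]$. For a positive example some $u_i$ is at least $1+\rho/2$.

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D=\lceil\rho^{-1/2}\log_2(8J)\rceil$. It has magnitude at most 1 on $[0,1]$ and is increasing on $[1,\infty)$. Also

$$\mathsf T_D(1+\rho/2)\ge\tfrac12(1+\sqrt\rho)^D\ge\tfrac12\,2^{D\sqrt\rho}\ge4J.$$

Hence $\sum_i\mathsf T_D(u_i)-2J$ is at most $-J$ on negatives and at least $J$ on positives.

The absolute values of the coefficients of $\mathsf T_D$ sum to at most $3^D$. By (2), this function has a weight vector of norm at most $\sqrt{D+1}\,J\big((3e^2)^D+2\big)$ for the kernel $K_D(f_X,f_{X'})$. The kernel is polynomially evaluatable, since each $f_X$ is a step function with at most $k+1$ pieces. □

**Proof [Theorem 6]:** Part (a) follows from Lemmas 1 and 6.

For (b), apply Lemma 5 with $m=\lfloor(63\rho)^{-1/2}\rfloor$ and $g(S)=S\bmod2$. Let $\mathcal D$ be the distribution of $X_x$ for uniform $x$. It has gap $\rho$ for every target $P_y$, and the ball of radius $\gamma$ around $P_y$ labels $X_x$ by the parity of $\langle x,y\rangle$. Theorem 2 gives the bound.

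For (c), use the scheme of Theorem 4. Decryption is a fixed function of the integer

$$S=c\cdot1+\sum_ia_i(Q-s_i).$$

A product of integers $\alpha,\beta\in[0,Q]$ equals $\sum_{1\le i,j\le Q}[i\le\alpha][j\le\beta]$. So $S=\langle x,y\rangle$ for Boolean vectors of length $m=(\nu+1)Q^2$, where $x$ depends only on the ciphertext and $y$ only on the secret key. By Lemma 5, decryption reduces to membership in a ball of $\mathcal C_{\rm circ}$, with $k$, $N$ and $1/\rho$ polynomial in $\nu$.

We finish with the argument of Kearns and Valiant (1994). Use the public key to encrypt random bits, and give the learner the resulting patterns labeled by those bits. Except with negligible probability, all these labels agree with the ball. A polynomial-time learner run with $\epsilon=\delta=1/10$ would then decrypt a fresh ciphertext of a random bit with probability at least $0.8-o(1)$. This contradicts semantic security. □

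**Corollary 3.** *For earth mover's balls in the Euclidean plane, the lower bound $2^{\Omega(\rho^{-1/2})}$ of Theorem 6(b) holds, and so does Theorem 6(c) under the lattice assumption. The number of points and their integer coordinates can be bounded by a polynomial in $1/\rho$.*

The proof is in the Appendix.

### 7.2. The Hausdorff metric with unknown heading

For finite sets on a circle, let $\mathrm{HD}(P,X)$ be the largest distance from a point of either set to the other set. Let $\mathrm{HD}^\circ(P,X)=\min_t\mathrm{HD}(P+t,X)$, where $t$ ranges over all rotations.

Goldman and Scott argue for learning as an improvement on matching a single stored image. The next theorem gives the exact separation at which one image is no longer guaranteed to suffice, and shows that learning is already DNF-hard there. Its factor-3 gadget resembles those used for the Fréchet distance by Buchin, Ophelders, and Speckmann (2019).

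**Theorem 7.** *Consider balls of known radius $\gamma$ under $\mathrm{HD}^\circ$.*

*(a) If every negative example is at distance more than $3\gamma$ from the target, then the ball of radius $2\gamma$ around any positive example has error zero, and there is an efficient SQ algorithm.*

*(b) Learning DNF formulas reduces to the case in which every negative example is at distance at least $3\gamma$ from the target. The patterns used lie on an integer circle of polynomial circumference.*

**Proof:** (a) The first claim is the triangle inequality. For the second, consider the always-negative hypothesis and the balls of radius $2\gamma$ around $O(\epsilon^{-1}\log(1/\delta))$ unlabeled examples. With probability $1-\delta$ one of these has error at most $\epsilon/2$, and statistical queries select one with error at most $\epsilon$. To test whether $\mathrm{HD}^\circ(X',X)\le2\gamma$, it suffices to try the rotations $x-x'\pm2\gamma$ for $x\in X$ and $x'\in X'$.

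(b) By adding complemented variables, we may assume the formula is monotone. Say it has $s$ terms and $v$ variables. Take $\gamma=1$. Divide a circle into $s$ blocks, each made of $2v+1$ slots of length 20. In every block, variable $i$ owns two slots, one for each sign $\sigma=\pm1$. The last slot stays empty.

Each owned slot holds one point of each pattern, at the following offset from its center.

- In block $j$ of the target, the offset is $0$ if variable $i$ occurs in term $j$, and $2\sigma$ otherwise.
- In block 1 of the example for $x$, the offset is $3\sigma$ if $x_i=0$, and $\sigma$ otherwise.
- In all other blocks of the example, the offset is $\sigma$.

If $x$ satisfies term $j$, rotate block $j$ onto block 1. The two points in every owned slot are then at distance 1.

Conversely, suppose a rotation $t=20u+t'$, with $u$ an integer and $|t'|\le10$, gives Hausdorff distance less than 3. Target offsets have size at most 2 and example offsets at most 3, so $|t'|<8$. Points in different slots are then more than 7 apart. Thus the shift by $u$ slots matches empty slots to empty slots, and it carries some block $j$ onto block 1.

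If term $j$ contained a variable with $x_i=0$, its two slots would give distances $|t'-3|$ and $|t'+3|$. One of these is at least 3, a contradiction. So $x$ satisfies term $j$. □

Learning DNF formulas is hard under assumptions on random satisfiability (Daniely & Shalev-Shwartz, 2016), and under subexponential hardness of learning with errors (Vardi, 2026).

## 8. Concluding remarks

We have not determined whether the thresholded class proposed by Goldman and Scott is efficiently learnable. Theorem 5 reduces the question to one that is simple to state: can an $\ell_1$ ball be PAC learned in time polynomial in its dimension and bit length? Corollary 2 shows that no fixed feature space of polynomial dimension will do, and that a statistical query solution would bring an exponential circuit lower bound with it.

For the earth mover's metric on the circle, only a factor $\log(1/\rho)$ in the exponent separates our statistical query bounds. In the plane we have only the lower bound. It would be interesting to know whether planar patterns can be learned in polynomial time for every fixed gap.

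## Appendix

**Proof [Theorem 2]:** Fix the algorithm's coins and unlabeled examples, whose distribution does not depend on the target. Write each query as $\chi_0(x)+\ell\chi_1(x)$, and answer $\mathbf E[\chi_0]$. By Parseval's identity, this answer is invalid for at most $1/\tau^2$ parities. The final hypothesis has correlation at least $1/2$ with at most four parities. So against an oracle that gives these answers whenever they are valid, the success probability for a random parity is at most $(q/\tau^2+4)/2^m$. □

**Proof [Lemma 4]:** Call a function $G(p,q)$ *sparse* if $G(p,q)=\langle v(p),u(q)\rangle$, where $u$ and $v$ are rational vectors indexed by strings, and their nonzero entries can be listed in polynomial time.[3] Polynomial-time functions of $p$ alone or $q$ alone are sparse. A sum of polynomially many sparse functions is sparse, by using disjoint index sets. A product of a constant number of them is sparse, by taking tensor products.

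For nonnegative integers written with equally many bits,

$$[\alpha>\beta]=\sum_\pi[\pi1\text{ is a prefix of }\alpha]\,[\pi0\text{ is a prefix of }\beta].$$

So a comparison between an integer computed from $p$ and one computed from $q$ is sparse. The same holds for nonnegative rationals. Indeed, if the denominators are at most $2^B$, then replacing each number $\alpha$ by $\lfloor2^{2B}\alpha\rfloor$ preserves the order. It follows that

$$|\alpha-\beta|=(\alpha-\beta)(2[\alpha>\beta]-1)\quad\text{and}\quad\min(\alpha,\beta)=\tfrac12(\alpha+\beta-|\alpha-\beta|)$$

are sparse.

The density $p$ is a step function with fewer than $2k$ pieces $I_a$, of heights $p_a$. Likewise $q$ has fewer than $2n$ pieces $J_c$, of heights $q_c$. Pad both lists with empty pieces to fixed lengths. Then

$$\int|p-q|=2-2\sum_{a,c}|I_a\cap J_c|\,\min(p_a,q_c).$$

For $I=[s,s']$ and $J=[t,t']$ we have

$$2|I\cap J|=|s'-t|+|s-t'|-|s-t|-|s'-t'|.$$

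Hence $\gamma-\int|p-q|=\langle v,u\rangle$ is sparse, where $\gamma$ is treated as part of the target.

Multiply $u$ and $v$ by positive integers to clear denominators, which preserves the sign of their product. Give the instance the attribute $(i,l,\sigma)$ whenever $u_i$ has sign $\sigma$ and bit $l$ of $|u_i|$ is 1. Give that attribute the weight $\sigma2^lv_i$. The total weight of the instance's attributes is $\langle v,u\rangle$, so we take $w_0=0$. □

**Proof [Corollary 3]:** Take the patterns of Lemma 5 and repeat each $T=16m$ times around $\mathbb Z_{TN}$. By (1), all distances are multiplied by $T$.

By linear programming duality, the circular distance is the maximum of $\sum_{x\in X}\psi(x)-\sum_{p\in P}\psi(p)$ over 1-Lipschitz functions $\psi$. Average an optimal $\psi$ over the $T$ rotations that fix both patterns. This gives an optimal $\psi$ of period $N$. It varies by at most $\min(j,N/2)$ between positions at arc distance $j$.

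Place the positions on a circle of circumference $TN$ in the plane. Arc distance $j$ becomes chord length $\frac{TN}\pi\sin\frac{\pi j}{TN}$. This is at most $j$. It is at least $(1-T^{-2})\min(j,N/2)$, by monotonicity and the bound $\sin u\ge u-u^3/6$. So $(1-T^{-2})\psi$ is 1-Lipschitz for chord length, and the planar distance is between $1-T^{-2}$ and 1 times the circular distance.

Since $T^{-2}(\gamma+12m)\le3m$, positives are at planar distance at most $T\gamma$ and negatives at least $T(\gamma+9m)$. Rounding coordinates to multiples of $1/k$ changes each distance by at most $2T$. Scale the coordinates to integers. The gap is still $\Omega(1/m^2)$, and the proofs of Theorem 6(b) and (c) apply. □

## Notes

1. Goldman and Scott charge unit cost for operations on real numbers. Corollary 2(b) and Theorem 6(b) count only queries, so they apply in that model too. In our algorithms, kernel values need only be computed to polynomially many digits.
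2. The relative queries used by Goldman and Scott can be simulated by additive queries of polynomially related tolerance (Aslam & Decatur, 1998).
3. This is an algorithmic relative of the spiky rank of Hambardzumyan et al. (2026).
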